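\documentclass[10pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\del{\partial}
\def\eps{\varepsilon}
\def\dx{\,{\rm d}x}
\def\dmu{\,{\rm d}\mu}
\def\df{\,{\rm d}f}
\def\Tr{\operatorname{Tr}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\cN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\one{\mathbf{1}}
\def\wstar{\stackrel{*}{\rightharpoonup}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Parametric optimization of noise absorption without relaxation:\\ thick fractal walls versus Lipschitz walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

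\begin{abstract}
\noindent A fixed amount of absorbing material is to be placed on a wall so as to minimize the acoustical energy of a Helmholtz system, at one frequency or over a frequency range. Optimal distributions were known to exist after relaxation, that is, as densities with values in $[0,1]$. We prove that the original problem, posed on characteristic functions, has a solution on a class of fractal walls in $\R^n$ which we call thick. The class contains the $d$-set boundaries of $(\eps,\infty)$-domains with $d>n-1$. We assume that the source lies away from the wall and belongs to $L^s$ with $s\ge2$, $s>n/2$, and that the energy has no boundary term. On a frequency range we also assume that the Robin coefficient is an injective function of the frequency, unless the domain is planar and simply connected. In the opposite direction, on every Lipschitz domain and for every volume fraction, the pure Robin problem for the $L^2$ energy has no solution at low frequencies, when the source is bounded and of one sign and the coefficient is proportional to the frequency. The same failure occurs on fractal walls if a boundary term is added to the energy.
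\end{abstract}

\section{Introduction}

We consider a room $\Omega$ with a wall $\Gamma\subset\del\Omega$ of fixed shape, and we ask which part of the wall should be covered by a given quantity of porous material to make the acoustical energy as small as possible. The unknown is the characteristic function $\chi$ of the covered part. It multiplies the complex Robin coefficient $\alpha$ in the Helmholtz system~\eqref{EqHelm}. Magoul\`es, Menoux and Rozanova-Pierrat~\cite{MMR} posed this problem on \emph{Sobolev admissible domains}. These are the pairs $(\Omega,\mu)$, with $\Omega$ a bounded domain of $\R^n$, $n\ge2$, such that:
\begin{enumerate}
\item[(a)] $\Omega$ is an $(\eps,\infty)$-domain~\cite{Jones}: any $x,y\in\Omega$ are joined in $\Omega$ by a curve of length at most $|x-y|/\eps$ whose points $z$ satisfy $\operatorname{dist}(z,\del\Omega)\ge\eps|x-z||y-z|/|x-y|$;
\item[(b)] $\mu$ is a finite Borel measure with support $\del\Omega$, which is $d$-upper regular for some $d\in\,]n-2,n[$: $\mu(B_r(x))\le c_dr^d$ for $x\in\del\Omega$ and $0<r\le1$.
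\end{enumerate}
Their main result~\cite[Theorem~4]{MMR} states that the \emph{relaxed} problem, in which $\chi$ takes values in $[0,1]$, has a solution, and that its value is the infimum of the original problem. It also gives the derivative of the energy. It does not decide whether the infimum is attained by a characteristic function.

We show that the answer depends on the geometry of the wall, and that irregularity helps.

\begin{definition}\label{DefThick}
Let $\Gamma_{Dir}$ be the Dirichlet part of $\del\Omega$. A point $x_0\in\Gamma$ is \emph{thick} if there are a ball $O$ centered at $x_0$ with $O\cap\del\Omega\subset\Gamma\setminus\Gamma_{Dir}$, and constants $M,R_0>0$ and $n-1<d_1\le d_2<\infty$, such that
\begin{equation}\label{EqThick}
\frac1M\Big(\frac rR\Big)^{d_2}\le\frac{\mu(B_r(y))}{\mu(B_R(y))}\le M\Big(\frac rR\Big)^{d_1}
\qquad\text{for } y\in O\cap\del\Omega,\quad 0<r\le R\le R_0 .
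\end{equation}
The wall $\Gamma$ is \emph{thick} if $\mu$-almost all its points are thick.
\end{definition}

Conditions of the form~\eqref{EqThick} come from Jonsson's trace theory~\cite{Jonsson}. They hold for $d$-sets, where $\mu(B_r(y))\asymp r^d$, with $d>n-1$. The von Koch snowflake is an example. Since the constants may depend on $x_0$, a thick wall may consist of pieces of different dimensions. Decreasing $d_1$, we always assume $d_1<n$.

Our main result is Theorem~\ref{ThMain}. Suppose that the wall is thick, that the source is sufficiently integrable and does not touch the wall, and that the energy is measured inside the room. Then the original problem has a solution for every volume fraction and every fixed frequency. It also has one on every compact frequency range, provided that $\alpha$ is an injective function of the frequency or that $\Omega$ is a simply connected planar domain. In fact every relaxed minimizer can be rounded to a characteristic function without changing the acoustic field. We also obtain the relaxation statement of~\cite{MMR} on all Sobolev admissible domains without the lower bound $\chi\ge\chi_{min}$ on the support of $\chi$, which is imposed there in the pure Robin case.

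Theorem~\ref{ThNo} shows that the main hypotheses cannot simply be dropped. It gives low-frequency data with no optimal characteristic function on every Lipschitz domain. It does the same on every Sobolev admissible domain once the energy or the source has a boundary term.

The closest earlier study of this question is by Mazari and Privat~\cite{MP}. They treat the Poisson equation with a nonnegative source and a real Robin coefficient on $C^2$ domains. For increasing functionals of the state, they prove that maximizers are characteristic functions and that minimizers never are. Theorem~\ref{ThNo} is an acoustic, non-smooth counterpart of the second statement, while Theorem~\ref{ThMain} exhibits the opposite behavior for a minimization problem. After~\cite{MMR}, the existence theory was extended to the convected Helmholtz equation in~\cite{ALPR}, and impedance optimization for scattering by extension domains was studied in~\cite{Claret}. For the optimization of the shape of the wall itself, see~\cite{MNOR,HRT}. We know of no earlier result in which the irregularity of the boundary makes relaxation unnecessary.

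The proof rests on a property of boundary level sets (Proposition~\ref{PropLevel}). If a bounded $H^1$ function has an integrable Laplacian and a normal derivative in $L^1(\mu)$, then on a thick wall this normal derivative vanishes almost everywhere on each level set. On a smooth wall this is false. The property is a boundary analogue of the vanishing of the Laplacian on level sets~\cite{APR}, and it is related to the singularity of harmonic measure on fractal boundaries~\cite{Azzam}. We prove it by a blow-up, a method familiar from the study of harmonic measure (see e.g.~\cite{AM}), which ends with an argument in the spirit of the Rad\'o--Kr\'al theorem~\cite{Kral}. It allows us to differentiate the optimality condition in the normal direction infinitely many times.

The paper is organized as follows. Section~\ref{SecWP} presents the model. In Section~\ref{SecParam} we state Theorem~\ref{ThMain} and prove it: Subsection~\ref{SubRelax} treats the relaxed problem and the derivative of the energy, Subsection~\ref{SubLevel} the level sets, and Subsection~\ref{SubExist} the existence of optimal characteristic functions. Section~\ref{SecNo} contains the counterexamples.

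\section{Model and its well-posedness properties}\label{SecWP}

Let $(\Omega,\mu)$ be Sobolev admissible. Let $\Gamma$ and $\Gamma_{Dir}$ be compact subsets of $\del\Omega$, the second possibly empty, with $\mu(\Gamma)=1$ and $\mu(\Gamma\cap\Gamma_{Dir})=0$. The rest of the boundary is $\Gamma_{Neu}$. The sign $\lesssim$ denotes an inequality up to a constant factor.

We use the following standard facts~\cite{Jones,AH,Biegert,HRT}. For $y\in\overline\Omega$ and $r\le1$, the set $\Omega\cap B_r(y)$ contains a ball of radius comparable to $r$ (the corkscrew property). The domain is an $H^1$-extension domain, so the Sobolev and Rellich embeddings hold. The trace is compact from $H^1(\Omega)$ to $L^2(\mu)$ and bounded into $L^q(\mu)$ for some $q>2$. For $v\in H^1(\Omega)$ it satisfies
\begin{equation}\label{EqLeb}
\int_{\Omega\cap B_r(y)}|v-\Tr v(y)|\dx=o(r^n)\qquad\text{for $\mu$-a.e. }y\in\del\Omega .
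\end{equation}
In particular it commutes with Lipschitz compositions and with products of bounded functions. From now on we omit the symbol $\Tr$, and identities on subsets of $\Gamma$ hold $\mu$-a.e.

The frequency $f$ ranges over $I=[f_1,f_2]\subset\,]0,\infty[$. The measure ${\rm d}f$ is the Lebesgue measure if $f_1<f_2$ and the Dirac mass if $f_1=f_2$, so a fixed frequency is a special case. The wave number is $k=2\pi f/c$, where $c$ is the speed of sound. The material is described by a continuous function $\alpha:I\to\mathbb C$ with $\Re\alpha>0$ and $\Im\alpha<0$. For $F\in L^2(\Omega)$, $\eta\in L^2(\Gamma,\mu)$ and a Borel function $0\le\chi\le1$, the model is
\begin{equation}\label{EqHelm}
\begin{cases}
(\Delta+k^2)u=F\ \text{ in }\Omega,\\
\frac{\del u}{\del n}=0\ \text{ on }\Gamma_{Neu},\qquad u=0\ \text{ on }\Gamma_{Dir},\qquad \frac{\del u}{\del n}+\alpha(f)\chi u=\eta\ \text{ on }\Gamma .
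\end{cases}
\end{equation}
Let $V=\{v\in H^1(\Omega)\mid v=0\text{ $\mu$-a.e. on }\Gamma_{Dir}\}$. We use the symmetric \emph{bilinear} form and the linear form
\[
a_{f,\chi}(u,\phi)=\int_\Omega(\nabla u\cdot\nabla\phi-k^2u\phi)\dx+\alpha(f)\int_\Gamma\chi u\phi\dmu,\qquad
\ell(\phi)=\int_\Gamma\eta\phi\dmu-\int_\Omega F\phi\dx .
\]
A weak solution is a function $u\in V$ with $a_{f,\chi}(u,\cdot)=\ell$ on $V$.

Uniqueness for all $\chi$ would require unique continuation from an arbitrary subset of $\Gamma$ of positive measure. We do not use such a property, and we allow for trapped modes instead. Let $\cN_\chi$ be the span of all solutions of the homogeneous problems with $f\in I$, and let $V_\chi$ be its $L^2(\Omega)$-orthogonal complement in $V$. A real function $h\in L^\infty(\Gamma,\mu)$ is \emph{compatible} with $\chi$ if $hv=0$ on $\Gamma$ for all $v\in\cN_\chi$.

\begin{lemma}\label{LemWP}
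The space $\cN_\chi$ has a finite basis of real functions $v$ satisfying
\begin{equation}\label{EqEigen}
\chi v=0\text{ on }\Gamma,\qquad \int_\Omega\nabla v\cdot\nabla\phi\dx=k_v^2\int_\Omega v\phi\dx\quad\text{for all }\phi\in V,
\end{equation}
where $k_v$ is the wave number of a frequency in $I$.

Let $0\le\chi'\le1$ be compatible with $\chi$ and sufficiently close to it in the weak$^*$ topology. For every $f\in I$ and every $\ell'\in V'$ vanishing on $\cN_\chi$, there is a unique $u=\cR(f,\chi')\ell'\in V_\chi$ with $a_{f,\chi'}(u,\cdot)=\ell'$ on $V$. The operator $\cR(f,\chi')$ is norm continuous in $f$. It converges in norm to $\cR(f,\chi)$, uniformly on $I$, as $\chi'\wstar\chi$.
\end{lemma}

\begin{proof}
If $a_{f,\chi}(v,\cdot)=0$, the imaginary part of $a_{f,\chi}(v,\bar v)$ gives $\chi v=0$. So the real and imaginary parts of $v$ satisfy~\eqref{EqEigen}, and they solve the homogeneous problem. The Laplacian with form domain $V$ has compact resolvent, hence $\dim\cN_\chi<\infty$.

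By~\eqref{EqEigen}, $V_\chi$ and $\cN_\chi$ are orthogonal for $a_{f,\chi'}$. It is therefore enough to invert the operator $T_{f,\chi'}:V_\chi\to V_\chi'$ defined by this form. The operator $T_{f,\chi}$ is an injective compact perturbation of an isomorphism, so it is invertible. It is continuous in $f$, so the inverses are bounded on $I$. Finally, the compactness of the trace gives $\sup_I\|T_{f,\chi'}-T_{f,\chi}\|\to0$ as $\chi'\wstar\chi$.
\end{proof}

\begin{lemma}\label{LemBound}
Let $s\ge2$ and $s>n/2$. Suppose that $u\in V$ satisfies $a_{f,\chi}(u,\phi)=\int_\Omega g\phi\dx+\int_\Gamma b\phi\dmu$ for all $\phi\in V$. Then, uniformly in $f\in I$,
\[
\|u\|_{L^\infty(\Omega)}\lesssim\|u\|_{H^1(\Omega)}+\|g\|_{L^s(\Omega)}+\|b\|_{L^\infty(\Gamma,\mu)} .
\]
\end{lemma}

\begin{proof}
This is De Giorgi's iteration. Normalize the right-hand side to $1$. For $T\ge1$ put $t_j=T(2-2^{-j})$, $w_j=(|u|-t_j)^+$ and $y_j=\|w_j\|_{H^1}/T$. Test with $\bar u(1-t_{j+1}/|u|)^+$ and take real parts. The Robin term is nonnegative. On $X=\{w_{j+1}>0\}$ we have $w_j\ge2^{-j-1}T$ and $1\le|u|\le2^{j+3}w_j$. Hence
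\[
\|w_{j+1}\|_{H^1}^2\le2^{j+3}\Big(\int_{\Omega\cap X}(1+k^2+|g|)w_j^2\dx+\int_{\Gamma\cap X}w_j^2\dmu\Big).
\]
The H\"older and Chebyshev inequalities, with the Sobolev and trace embeddings, give $y_{j+1}\le M^{j+1}y_j^{1+\theta}$ as long as $y_j\le1$, where $M,\theta>0$ do not depend on $T$. Since $y_0\le1/T$, a fixed large $T$ gives $y_j\to0$, that is, $|u|\le2T$.
\end{proof}

\section{Parametric optimization problem on a thick wall}\label{SecParam}

For a volume fraction $\beta\in\,]0,1[$, the sets of relaxed and of admissible distributions are
\begin{align*}
U^*_{ad}(\beta)&=\Big\{\chi\in L^\infty(\Gamma,\mu)\ \Big|\ 0\le\chi\le1,\ \int_\Gamma\chi\dmu=\beta\Big\},\\
U_{ad}(\beta)&=\{\chi\in U^*_{ad}(\beta)\mid\chi\in\{0,1\}\ \mu\text{-a.e.}\}.
\end{align*}
As in~\cite{MMR}, we fix $A,B,C\ge0$ with $A+B>0$ and use the energy
\[
\cE(u)=A\int_\Omega|u|^2\dx+B\int_\Omega|\nabla u|^2\dx+C\int_\Gamma|u|^2\dmu .
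\]
With the convention $\inf\emptyset=+\infty$, we set
\[
J(f,\chi)=\inf\{\cE(u)\mid u\text{ is a weak solution of~\eqref{EqHelm}}\},\qquad \hat J(\chi)=\int_IJ(f,\chi)\df .
\]
Whenever~\eqref{EqHelm} is uniquely solvable, $J$ is the functional of~\cite{MMR}. By~\eqref{EqEigen} and the Fredholm alternative, this is the case outside a finite set of frequencies independent of $\chi$, and $J(\cdot,\chi)$ is continuous outside that set.

\begin{definition}[Parametric optimization problem]\label{DefPOP}
Find $\chi^{opt}\in U_{ad}(\beta)$ such that $\hat J(\chi^{opt})=\inf_{U_{ad}(\beta)}\hat J$.
\end{definition}

We can now state the main result.

\begin{theorem}\label{ThMain}
In the setting of Section~\ref{SecWP}, let $\beta\in\,]0,1[$.
\begin{enumerate}
\item[(i)] The functional $\hat J:U^*_{ad}(\beta)\to[0,\infty]$ attains its minimum, and $\min_{U^*_{ad}(\beta)}\hat J=\inf_{U_{ad}(\beta)}\hat J$.
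\item[(ii)] Assume that $\Gamma$ is thick, that $C=0$ and $\eta=0$, and that $F$ vanishes near $\Gamma$ and belongs to $L^s(\Omega)$ for some $s\ge2$ with $s>n/2$. Assume also one of the following:
\begin{enumerate}
\item[(H1)] $\alpha$ is injective on $I$ (this is automatic for a fixed frequency);
\item[(H2)] $n=2$ and $\Omega$ is simply connected.
\end{enumerate}
Then the problem of Definition~\ref{DefPOP} has a solution:
\[
\min_{\chi\in U_{ad}(\beta)}\hat J(\chi)=\min_{\chi\in U^*_{ad}(\beta)}\hat J(\chi)<\infty .
\]
More precisely, let $\chi$ be any minimizer in $U^*_{ad}(\beta)$ and put $G=\{0<\chi<1\}$. For every $f\in I$, the solution of~\eqref{EqHelm} of least energy vanishes on $G$. Every element of $U_{ad}(\beta)$ which equals $\chi$ outside $G$ is a minimizer.
\end{enumerate}
\end{theorem}

\begin{remark}
For $n\le3$ one may take $s=2$. Hypothesis (H1) holds for the usual impedance law $\alpha=\alpha_0k$, and whenever $\Re\alpha$ or $\Im\alpha$ is strictly monotone. We do not know whether (ii) remains true when both (H1) and (H2) fail. One cannot claim that $\mu(G)=0$ in general: at a fixed frequency, if $F=(\Delta+k^2)\phi$ with $\phi\in C_c^\infty(\Omega)$, then $\phi$ solves~\eqref{EqHelm} for every $\chi$.
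\end{remark}

\subsection{The relaxed problem and the derivative of the energy}\label{SubRelax}

We first observe that
\begin{equation}\label{EqOrth}
\hat J(\chi)<\infty\quad\Longrightarrow\quad\ell=0\text{ on }\cN_\chi .
\end{equation}
Indeed, let $v$ satisfy~\eqref{EqEigen} and let $u$ be a weak solution. Then $\ell(v)=(k_v^2-k^2)\int_\Omega uv\dx$, which settles the case of a fixed frequency. On a range, $\int_\Omega uv\dx=k_v^{-2}\int_\Omega\nabla u\cdot\nabla v\dx$ is bounded by a multiple of $\cE(u)^{1/2}$. So $J(f,\chi)\gtrsim|\ell(v)|^2|k-k_v|^{-2}$, which is integrable only if $\ell(v)=0$.

\begin{proof}[Proof of Theorem~\ref{ThMain}(i)]
We follow the scheme of~\cite{HP,MMR}, with lower semicontinuity in place of continuity. Every weak solution satisfies
\begin{equation}\label{EqEnergyId}
\|\nabla u\|_{L^2}^2-k^2\|u\|_{L^2}^2+\alpha\int_\Gamma\chi|u|^2\dmu=\ell(\bar u).
\end{equation}
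The imaginary part bounds the boundary integral, and the real part then gives $\big|\|\nabla u\|_{L^2}^2-k^2\|u\|_{L^2}^2\big|\lesssim\|u\|_{H^1}$. As $A+B>0$, a bound on $\cE(u)$ yields a bound on $\|u\|_{H^1}$ independent of $\chi$.

Let $\chi_j\wstar\chi$, and let $u_j$ be corresponding solutions with bounded energy. By the compactness of the trace, their weak limit points solve the problem for $\chi$. Thus $J(f,\cdot)$ is weakly$^*$ lower semicontinuous, and so is $\hat J$ by Fatou's lemma. The set $U^*_{ad}(\beta)$ is weakly$^*$ compact and metrizable, so a minimizer $\chi$ exists.

To prove the equality we may assume $\hat J(\chi)<\infty$. The measure $\mu$ has no atoms. In each dyadic cube $Q$ of side $2^{-j}$, choose a subset of $Q\cap\{\chi>0\}$ of measure $\int_{Q\cap\Gamma}\chi\dmu$. The characteristic function $\chi_j$ of the union belongs to $U_{ad}(\beta)$, it is compatible with $\chi$, and $\chi_j\wstar\chi$. By~\eqref{EqOrth}, every solution for $\chi$ has the form $\cR(f,\chi)\ell+v$, where $v$ solves the homogeneous problem. Here $v=0$ except at finitely many frequencies. The function $\cR(f,\chi_j)\ell+v$ is a solution for $\chi_j$, so Lemma~\ref{LemWP} gives $\limsup\hat J(\chi_j)\le\hat J(\chi)$.
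\end{proof}

We need the derivative of~\cite{MMR} in a particular form: when $C=0$ and $\eta=0$, the adjoint state must satisfy the same homogeneous boundary condition as $u$. Put
\[
A_f=A+Bk^2>0,\qquad\kappa_f=\frac{iB\alpha}{2\Im\alpha}.
\]

\begin{lemma}\label{LemDer}
Let $\chi\in U^*_{ad}(\beta)$ with $\hat J(\chi)<\infty$, and let $u_f=\cR(f,\chi)\ell$. Assume that one of the following two cases holds, and define
\[
\ell_f^*(\phi)=\begin{cases}
\int_\Omega(A_f\bar u_f+\kappa_f\bar F)\phi\dx&\text{if $C=0$ and $\eta=0$},\\[2pt]
A\int_\Omega\bar u_f\phi\dx+C\int_\Gamma\bar u_f\phi\dmu&\text{if $B=0$ and $\cN_\chi=\{0\}$}.
\end{cases}
\]
Set $p_f=\cR(f,\chi)\ell_f^*$ and $\Phi=\Re\int_I\alpha u_fp_f\df$. Then $u_f$ is the solution of least energy. If $h$ is compatible with $\chi$ and $\chi+h\in U^*_{ad}(\beta)$, then
\begin{equation}\label{EqDer}
\hat J(\chi+th)=\hat J(\chi)-2t\int_\Gamma h\Phi\dmu+O(t^2),\qquad t\to0^+ .
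\end{equation}
\end{lemma}

\begin{proof}
The form $\ell_f^*$ vanishes on $\cN_\chi$, by~\eqref{EqOrth} and because $\cN_\chi$ has a real basis. In both cases the splitting $V=V_\chi\oplus\cN_\chi$ is orthogonal for $\cE$. So, for small $t\ge0$, the solution of least energy for $\chi+th$ is $u^t=\cR(f,\chi+th)\ell$. A Neumann series gives $u^t=u_f+t\psi+O(t^2)$ in $V$, uniformly on $I$, where $a_{f,\chi}(\psi,\phi)=-\alpha\int_\Gamma hu_f\phi\dmu$ for all $\phi\in V$.

In the first case, multiply~\eqref{EqEnergyId} by $\bar\alpha$ and take imaginary parts. This eliminates the boundary integral and shows that every weak solution, for every distribution, satisfies
\[
\cE(u)=A_f\int_\Omega|u|^2\dx+2\Re\Big(\kappa_f\int_\Omega\bar Fu\dx\Big).
\]
Hence in both cases $\cE(u^t)=\cE(u_f)+2t\Re\ell_f^*(\psi)+O(t^2)$. Finally, $\ell_f^*(\psi)=a_{f,\chi}(p_f,\psi)=-\alpha\int_\Gamma hu_fp_f\dmu$.
\end{proof}

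\subsection{Level sets on a thick wall}\label{SubLevel}

Let $\cA$ be the set of complex functions $v\in H^1(\Omega)\cap L^\infty(\Omega)$ for which there are $g[v]\in L^1(\Omega)$ and $b[v]\in L^1(\Gamma,\mu)$ with
\begin{equation}\label{EqClass}
\int_\Omega\nabla v\cdot\nabla\phi\dx=\int_\Omega g[v]\,\phi\dx+\int_\Gamma b[v]\,\phi\dmu\qquad\text{for all }\phi\in V\cap L^\infty(\Omega).
\end{equation}
Thus $g[v]=-\Delta v$, and $b[v]$ is the normal derivative. We write $\nu[v]=g[v]\dx+b[v]\,\mu$, and $\|\nu[v]\|$ is its total variation. The class $\cA$ contains the constants and is stable under conjugation. Testing the equations of $v$ and $w$ with $w\phi$ and $v\phi$ shows that it is an algebra, with
\begin{equation}\label{EqProduct}
g[vw]=v\,g[w]+w\,g[v]-2\nabla v\cdot\nabla w,\qquad b[vw]=v\,b[w]+w\,b[v].
\end{equation}

\begin{proposition}\label{PropLevel}
Let $\Gamma$ be thick and let $Z\subset\Gamma$ be a Borel set.
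\begin{enumerate}
\item[(a)] If $v\in\cA$ is constant on $Z$, then $b[v]=0$ on $Z$.
\item[(b)] Let $v_m\in\cA$, $m\ge0$, vanish on $Z$. Assume that $\|\nabla v_m\|_{L^1}+\|\nu[v_m]\|\le M$ and $|b[v_m]|\le M|v_{m+1}|$ on $\Gamma$, with $M$ independent of $m$. Assume that for $\mu$-a.e. $y\in Z$ there are numbers $\gamma_m(y)$ such that
\begin{equation}\label{EqLebg}
\sup_m\int_{\Omega\cap B_r(y)}|g[v_m]-\gamma_m(y)|\dx=o(r^n).
\end{equation}
Then $\gamma_m=0$ on $Z$ for all $m$.
\end{enumerate}
\end{proposition}

The proof uses two lemmas. The first is a Poincar\'e inequality.

\begin{lemma}\label{LemP}
Let $x_0$ be a thick point. There is $\Lambda\ge1$ with the following property, for $y\in\del\Omega$ near $x_0$, small $r$, and $1\le q<\frac n{n-1}$. If $v\in H^1(\Omega)$ vanishes on a subset of $\del\Omega\cap B_r(y)$ of measure at least $\frac12\mu(B_r(y))$, then
\[
\Big(r^{-n}\int_{\Omega\cap B_r(y)}|v|^q\dx\Big)^{1/q}+\frac1{\mu(B_r(y))}\int_{B_r(y)}|v|\dmu\lesssim r^{1-n}\int_{\Omega\cap B_{\Lambda r}(y)}|\nabla v|\dx .
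\]
\end{lemma}

\begin{proof}
We use the classical chaining argument (see~\cite{HK}). Fix a corkscrew ball $B^*\subset\Omega\cap B_r(y)$, and let $v^*$ be the mean of $v$ on it. For each $x\in\overline\Omega\cap B_r(y)$, the $(\eps,\infty)$ condition provides a chain of balls in $\Omega\cap B_{\Lambda r}(y)$ which starts with $B^*$ and shrinks to $x$. The balls have bounded overlap, consecutive balls share a fixed proportion of their volumes, and the distance from each ball to $x$ is at most a fixed multiple of its radius. Adding the Poincar\'e inequalities of these balls gives
\begin{equation}\label{EqRiesz}
|v(x)-v^*|\lesssim\int_{\Omega\cap B_{\Lambda r}(y)}\frac{|\nabla v(z)|}{|x-z|^{n-1}}\,{\rm d}z
\end{equation}
at the Lebesgue points of $v$ in $\Omega$ and at the boundary points satisfying~\eqref{EqLeb}.

By~\eqref{EqThick}, $\mu(B_t(z)\cap B_r(y))\lesssim(t/r)^{d_1}\mu(B_r(y))$ for all $z$ and all $t\le r$. Since $d_1>n-1$, it follows that $\int_{B_r(y)}|x-z|^{1-n}\dmu(x)\lesssim r^{1-n}\mu(B_r(y))$. Together with Minkowski's inequality for the volume term, this proves the estimate for $v-v^*$. Averaging~\eqref{EqRiesz} over the zero set of $v$ gives the same bound for $|v^*|$.
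\end{proof}

Let $\delta=\operatorname{dist}(\cdot,\del\Omega)$, let $r$ be small and $t\le r/(2\Lambda)$. Suppose that $v$ satisfies the hypothesis of Lemma~\ref{LemP} in every ball $B_{2t}(y)$ with $y\in\del\Omega\cap B_{4r}(x_0)$. Summing over a maximal $t$-separated set of such points gives
\begin{equation}\label{EqLayer}
\frac1t\int_{\Omega\cap B_{3r}(x_0)\cap\{\delta<t\}}|v|\dx\lesssim\int_{\Omega\cap B_{5r}(x_0)\cap\{\delta<2\Lambda t\}}|\nabla v|\dx .
\end{equation}
We use this with the cut-off function $\xi_t=\one_\Omega\min\{1,(2\delta/t-1)^+\}$. The product $\xi_tv$ belongs to $W^{1,1}(\R^n)$. The $L^1(B_{3r}(x_0))$-norms of $\nabla(\xi_tv)-\one_\Omega\nabla v$ and of $(\xi_tv-\one_\Omega v)/t$ are bounded by a multiple of the right-hand side of~\eqref{EqLayer}.

The second lemma is the blow-up argument. For a thick point $x_0$ and $v\in\cA$, put $L=10\Lambda$ and
\[
D(v,r)=\int_{\Omega\cap B_r(x_0)}|\nabla v|\dx+r\,|\nu[v]|(B_r(x_0)).
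\]

\begin{lemma}\label{LemBlow}
Let $x_0$ be a thick point and a $\mu$-density point of $Z$. Let $\sigma$ be one of the measures $\mu$ and $\one_\Omega\dx$. There do not exist radii $r_j\to0$, numbers $\gamma_j\in\mathbb C$ and functions $v_j\in\cA$ vanishing on $Z$ such that $D_j:=D(v_j,r_j)>0$ and
\begin{equation}\label{EqBlowHyp}
D(v_j,Lr_j)=O(D_j),\qquad r_j\,\big|\nu[v_j]-\gamma_j\sigma\big|(B_{3r_j}(x_0))=o(D_j).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that they exist. We write $B_R=B_R(0)$ and pass to subsequences freely.

\emph{Step 1: rescaling.} Let $\Omega_j$ and $Z_j$ be the images of $\Omega$ and $Z$ under $x\mapsto(x-x_0)/r_j$, and let $\delta_j=\operatorname{dist}(\cdot,\del\Omega_j)$. Let $\mu_j$ be the image of $\mu$, normalized by $\mu_j(B_1)=1$, and let $\nu_j$ be the image of $r_j\nu[v_j]/D_j$. The function
\[
w_j(y)=r_j^{n-1}v_j(x_0+r_jy)/D_j
\]
satisfies~\eqref{EqClass} on $\Omega_j$ with the measure $\nu_j$, for bounded $H^1$ test functions supported in $B_{10}$. Moreover,
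\begin{equation}\label{EqNormal}
\int_{\Omega_j\cap B_1}|\nabla w_j|\dx+|\nu_j|(B_1)=1,\qquad\int_{\Omega_j\cap B_L}|\nabla w_j|\dx+|\nu_j|(B_L)\lesssim1 .
\end{equation}
Let $\sigma_j$ be $\mu_j$ or $\one_{\Omega_j}\dx$, according to the choice of $\sigma$. By~\eqref{EqBlowHyp} there are numbers $\tilde\gamma_j$ with $|\nu_j-\tilde\gamma_j\sigma_j|(B_3)\to0$. They are bounded, because $\sigma_j(B_1)\gtrsim1$.

We may assume that $\tilde\gamma_j\to\gamma$, that $\mu_j$ and $\sigma_j$ converge weakly to Radon measures $\mu_\infty$ and $\sigma_\infty$, and that $\del\Omega_j$ converges locally in the Hausdorff sense to a closed set $S\ni0$. By~\eqref{EqThick},
\begin{equation}\label{EqMuInf}
S=\operatorname{supp}\mu_\infty,\qquad\mu_\infty(B_t(y))+\sigma_\infty(B_t(y))\lesssim t^{d_1}\quad\text{for }y\in B_5,\ t\le1 .
\end{equation}
By the corkscrew property $S$ is porous, so it has zero Lebesgue measure. A closed ball disjoint from $S$ lies, for large $j$, either in $\Omega_j$ or in its complement. So in both cases $\sigma_\infty$ has a locally constant density outside $S$.

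\emph{Step 2: the gradients do not concentrate.} Fix $1<q<\frac n{n-1}$. Let $R\in\{1,5\}$ and $\tau>|\nu_j|(B_{2R})+\|w_j\|_{L^q(\Omega_j\cap B_{2R})}$. We claim that for every Borel set $X\subset\Omega_j\cap B_R$,
\begin{equation}\label{EqCacc}
\int_X|\nabla w_j|\dx\lesssim\tau^{1-q/2}\Big(\int_X(\tau+|w_j|)^q\dx\Big)^{1/2}.
\end{equation}
This is an estimate of Boccardo--Gallou\"et type~\cite{BG}. By homogeneity assume $\tau=1$. Let $w$ be the real or the imaginary part of $w_j$. Take $\zeta\in C_c^\infty(B_{2R})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_R$. Test with $\zeta^2\int_0^w(1+|t|)^{-q}{\rm d}t$, which is bounded by $1/(q-1)$. We obtain
\[
Y:=\int_{\Omega_j}\frac{\zeta^2|\nabla w|^2}{(1+|w|)^q}\dx\lesssim1+\int_{\Omega_j}\zeta|\nabla w|\dx\lesssim1+Y^{1/2}.
\]
So $Y\lesssim1$, and the Cauchy--Schwarz inequality gives~\eqref{EqCacc}.

As $x_0$ is a density point, $\mu_j(B_{10}\setminus Z_j)\to0$. By Lemma~\ref{LemP} and~\eqref{EqNormal}, $w_j$ is bounded in $L^{q_1}(\Omega_j\cap B_{10})$ for some $q_1>q$. Hence~\eqref{EqCacc} shows that the functions $\one_{\Omega_j}|\nabla w_j|$ are equi-integrable on $B_5$.

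\emph{Step 3: the limit.} By~\eqref{EqThick}, $\mu_j(B_{2t}(y))\gtrsim t^{d_2}$ for $y\in\del\Omega_j\cap B_4$. So, for fixed small $t$ and large $j$, the set $Z_j$ fills at least half of each of these balls, and~\eqref{EqLayer} becomes
\begin{equation}\label{EqLayerj}
\frac1t\int_{\Omega_j\cap B_3\cap\{\delta_j<t\}}|w_j|\dx\lesssim\int_{\Omega_j\cap B_5\cap\{\delta_j<2\Lambda t\}}|\nabla w_j|\dx .
\end{equation}
The constant does not depend on $t$, so this also holds for a sequence $t=t_j$ tending to $0$ slowly enough. The volume of $B_5\cap\{\delta_j<2\Lambda t_j\}$ tends to $0$, since $S$ is a null set. By Step~2, the right-hand side of~\eqref{EqLayerj} then tends to $0$.

Apply Rellich's theorem in $W^{1,1}(B_3)$ to the functions $w_j$ cut off at distance $t_j$ from $\del\Omega_j$. We obtain $W$ such that $\one_{\Omega_j}w_j\to W$ in $L^1(B_3)$, hence in $L^q(B_3)$, and $\one_{\Omega_j}\nabla w_j\to\nabla W$ as distributions. Therefore
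\begin{equation}\label{EqLimit}
-\Delta W=\gamma\sigma_\infty\qquad\text{in the whole ball }B_3 .
\end{equation}
By~\eqref{EqMuInf} and $d_1>n-1$, the Newtonian potential of $\sigma_\infty|_{B_3}$ is of class $C^1$. So $W\in C^1(B_3)$.

\emph{Step 4: $W$ and $\nabla W$ vanish on $S\cap B_3$.} Letting $j\to\infty$ in~\eqref{EqLayerj} with $t$ fixed, we find that the integral of $|W|$ over $B_3\cap\{\operatorname{dist}(\cdot,S)<t/2\}$ is $O(t)$. By~\eqref{EqMuInf}, the part of this set inside any fixed ball centered on $S\cap B_3$ has volume $\gtrsim t^{n-d_1}$. As $n-d_1<1$ and $W$ is continuous, $W=0$ on $S\cap B_3$.

Next, \emph{a $C^1$ function which vanishes on $S\cap B_3$ has zero gradient there}. Otherwise a nonempty relatively open part of $S$ would lie in a $C^1$ hypersurface. Such a hypersurface is $\mu_\infty$-null by~\eqref{EqMuInf}, which contradicts $S=\operatorname{supp}\mu_\infty$.

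\emph{Step 5: $\gamma=0$.} Outside $S$ the function $\Delta W$ is locally constant, so the components of $\nabla W$ are harmonic there. The continuous function $|\nabla W|\ge0$ is thus subharmonic outside $S$ and zero on $S$. Hence it is subharmonic in $B_3$. Let $\mathfrak m=\Delta|\nabla W|$ be its Riesz measure. For $y\in S\cap B_1$ and $t<1$, test~\eqref{EqLimit} with a cut-off function, and then use Jensen's formula together with $\nabla W(y)=0$:
\[
|\gamma|\,\sigma_\infty(B_{t/2}(y))\lesssim\frac1t\int_{B_t(y)}|\nabla W|\dx\lesssim t^{n-1}\int_0^t\frac{\mathfrak m(B_\rho(y))}{\rho^{n-1}}\,{\rm d}\rho .
\]
By Fubini's theorem and~\eqref{EqMuInf}, $\int_{B_1}\mathfrak m(B_\rho(y))\,{\rm d}\mu_\infty(y)\lesssim\rho^{d_1}\mathfrak m(B_2)$. Consequently
\[
|\gamma|\int_{B_1}\sigma_\infty(B_{t/2}(y))\,{\rm d}\mu_\infty(y)\lesssim t^{d_1+1}=o(t^n).
\]
On the other hand, the last integral is $\gtrsim t^n$. If $\sigma=\one_\Omega\dx$, this follows from the corkscrew property. If $\sigma=\mu$, split $B_1$ into $O(t^{-n})$ sets of diameter less than $t/2$ and apply the Cauchy--Schwarz inequality to their measures. Thus $\gamma=0$.

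\emph{Step 6: contradiction.} Now $W$ is harmonic in $B_3$. By repeated use of Step~4, all its derivatives vanish at $0$, so $W=0$. Hence $|\nu_j|(B_2)+\|w_j\|_{L^q(\Omega_j\cap B_2)}\to0$. By~\eqref{EqCacc} with $R=1$, also $\int_{\Omega_j\cap B_1}|\nabla w_j|\dx\to0$. This contradicts~\eqref{EqNormal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropLevel}]
We use an elementary fact. If a finite function $D$ satisfies $D(r)\gtrsim r^N$ for small $r$, then $\liminf_{r\to0}D(Lr)/D(r)\le L^N$. In particular $D(Lr_j)=O(D(r_j))$ along some sequence $r_j\to0$.

(a) Subtracting a constant, assume $v=0$ on $Z$. The measure $g[v]\dx$ is carried by $\Omega$, so it is singular with respect to $\mu$. By the differentiation theorem for Radon measures, $\mu$-a.e. $x_0\in Z$ is a thick density point of $Z$ at which
\[
\big|\nu[v]-b[v](x_0)\mu\big|(B_r(x_0))=o\big(\mu(B_r(x_0))\big).
\]
Suppose that $b[v](x_0)\ne0$. Then $D(v,r)\gtrsim r\mu(B_r(x_0))\gtrsim r^{1+d_2}$. Choose $r_j$ by the fact above. Since $\mu(B_{3r}(x_0))\lesssim\mu(B_r(x_0))$, condition~\eqref{EqBlowHyp} holds with $v_j=v$, $\sigma=\mu$ and $\gamma_j=b[v](x_0)$. This contradicts Lemma~\ref{LemBlow}.

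(b) Let $x_0$ be a thick density point of $Z$ where~\eqref{EqLebg} holds, and suppose that some $\gamma_m(x_0)\ne0$. Then $D(r)=\sup_mD(v_m,r)$ is finite and $D(r)\gtrsim r^{n+1}$. Choose $r_j$ as above, and choose $m_j$ with $D(v_{m_j},r_j)\ge D(r_j)/2$. By~\eqref{EqLebg},
\[
r_j\int_{\Omega\cap B_{3r_j}(x_0)}|g[v_{m_j}]-\gamma_{m_j}(x_0)|\dx=o(r_j^{n+1})=o(D(r_j)).
\]
By Lemma~\ref{LemP} applied to $v_{m_j+1}$, and since $d>n-2$,
\[
r_j\int_{B_{3r_j}(x_0)}|b[v_{m_j}]|\dmu\lesssim r_j^{d+2-n}D(Lr_j)=o(D(r_j)).
\]
So the functions $v_{m_j}$ satisfy~\eqref{EqBlowHyp} with $\sigma=\one_\Omega\dx$, which again contradicts Lemma~\ref{LemBlow}.
\end{proof}

Under (H2), we also need to know that the gradient term in~\eqref{EqProduct} is negligible at almost every point of the wall.

\begin{lemma}\label{LemPlane}
Assume (H2) and let $\Gamma$ be thick. Let $(v_f)_{f\in I}\subset\cA$ be bounded in $H^1(\Omega)$, with $|\nu[v_f]|\lesssim\one_\Omega\dx+\mu$ on a neighborhood of $\Gamma$, uniformly in $f$. Then
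\[
N(x,t):=\sup_{f\in I}\|\nabla v_f\|_{L^2(\Omega\cap B_t(x))}=o(t)\qquad\text{for $\mu$-a.e. }x\in\Gamma .
\]
\end{lemma}

\begin{proof}
The domain $\Omega$ is a quasidisc~\cite{Jones}. So a conformal map $\varphi$ from $\Omega$ onto the unit disc $\mathbb D$ extends to a quasiconformal homeomorphism of the plane. Such a map is quasisymmetric~\cite[Chapter~3]{AIM}: for some $\vartheta\ge1$,
\begin{equation}\label{EqQS}
\frac{|\varphi(x)-\varphi(y)|}{|\varphi(x)-\varphi(y')|}\lesssim\max\{\tau^\vartheta,\tau^{1/\vartheta}\},\qquad\text{where }\tau=\frac{|x-y|}{|x-y'|}.
\end{equation}
It suffices to work near one thick point $x_0$. Let $\sigma$ be the restriction of $\one_\Omega\dx+\mu$ to a small disc centered at $x_0$. By~\eqref{EqThick}, $\sigma(B_t(y))\lesssim t^{d_1}$ for all $y$ and $t$, with $1<d_1<2$.

Use in~\eqref{EqClass} the test functions $\zeta\circ\varphi$, with $\zeta$ smooth and supported near $\varphi(x_0)$. The Dirichlet integral is conformally invariant. So the even reflection of $v_f\circ\varphi^{-1}$ across $\del\mathbb D$ solves, near $\varphi(x_0)$, the Poisson equation whose datum is the image of $\nu[v_f]$ plus its mirror image. It differs from the logarithmic potential of this datum by a harmonic function. The gradient of that harmonic function is bounded in $L^1$, hence locally bounded, uniformly in $f$. Since $|z-w|\le\min\{2,|z-1/\bar w|\}$ for $z,w\in\overline{\mathbb D}$, we get
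\begin{equation}\label{EqGradPlane}
|\nabla(v_f\circ\varphi^{-1})(z)|\lesssim\int\frac{{\rm d}\sigma(y)}{|z-\varphi(y)|}\qquad\text{for $z\in\mathbb D$ near }\varphi(x_0).
\end{equation}

Let $O'$ be a sufficiently small disc centered at $x_0$. For small $t$, let $(x_i)$ be a maximal $t$-separated subset of $O'\cap\del\Omega$. Put $z_i=\varphi(x_i)$ and $\rho_i=\max_{|y-x_i|\le2t}|\varphi(y)-z_i|$. By~\eqref{EqQS}, we have $\rho_i\gtrsim t^\vartheta$ and $|z_i-z_l|\gtrsim\rho_i$ for $l\ne i$. Also by~\eqref{EqQS}, points $y,y'$ of $X_i=\varphi^{-1}(B_{2\rho_i}(z_i))$ satisfy
\[
|y-x_i|\lesssim t,\qquad\frac{\rho_i}{|\varphi(y)-\varphi(y')|}\lesssim\Big(\frac t{|y-y'|}\Big)^\vartheta .
\]
Split the integral in~\eqref{EqGradPlane} between $X_i$ and its complement. The square of the $L^2(B_{\rho_i}(z_i))$-norm of the first part is at most a multiple of
\[
\iint_{X_i\times X_i}\log\frac{8\rho_i}{|\varphi(y)-\varphi(y')|}\,{\rm d}\sigma\,{\rm d}\sigma\lesssim\iint_{X_i\times X_i}\log\Big(2+\frac t{|y-y'|}\Big){\rm d}\sigma\,{\rm d}\sigma\lesssim t^{2d_1}.
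\]
Bounding the second part pointwise, we obtain for $x\in B_t(x_i)$
\[
N(x,t)\lesssim t^{d_1}+\int\frac{\rho_i\,{\rm d}\sigma(y)}{\rho_i+|z_i-\varphi(y)|}.
\]
The points $z_i$ are the centers of disjoint arcs of $\del\mathbb D$ with lengths comparable to $\rho_i$. So, for every $w$,
\[
\sum_i\frac{\rho_i}{\rho_i+|z_i-w|}\lesssim\int_{\del\mathbb D}\frac{|{\rm d}z|}{t^\vartheta+|z-w|}\lesssim\log\frac1t .
\]
Since $\mu(B_t(x_i))\lesssim t^{d_1}$, it follows that $\int_{O'}N(x,t)\dmu(x)\lesssim t^{d_1}\log(1/t)$. As $d_1>1$, the series $\sum_{j\ge0}2^jN(x,2^{-j})$ converges for $\mu$-a.e. $x\in O'$. The lemma follows because $N$ is nondecreasing in $t$.
\end{proof}

\subsection{Existence of optimal shapes}\label{SubExist}

\begin{proof}[Proof of Theorem~\ref{ThMain}(ii)]
\emph{Step 1: the minimum is finite.} By Lemma~\ref{LemWP}, it is enough to show that $\cN_\chi=\{0\}$ for $\chi\equiv\beta$. Let $v$ satisfy~\eqref{EqEigen}, so that $v=0$ on $\Gamma$. Letting $t\to0$ in~\eqref{EqLayer}, we see that $\one_\Omega v$ has the distributional gradient $\one_\Omega\nabla v$ in a ball around a thick point. So $\one_\Omega v$ solves the Helmholtz equation in this ball and is real analytic there. By~\eqref{EqLeb} and~\eqref{EqThick}, its zero set has Hausdorff dimension greater than $n-1$. Hence it vanishes in the ball, and $v=0$ in $\Omega$ by analyticity.

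\emph{Step 2: the optimality condition.} Let $\chi$ be a minimizer in $U^*_{ad}(\beta)$. We may assume $\mu(G)>0$. Take $u_f$, $p_f$ and $\Phi$ from Lemma~\ref{LemDer}. The functions $u_f$ and $p_f$ depend continuously on $f$ in $H^1(\Omega)$, and they are uniformly bounded by Lemma~\ref{LemBound}. They belong to $\cA$, with
\begin{equation}\label{EqGB}
\begin{aligned}
&b[u_f]=-\alpha\chi u_f,&&b[p_f]=-\alpha\chi p_f&&\text{on }\Gamma,\\
&g[u_f]=k^2u_f,&&g[p_f]=k^2p_f+A_f\bar u_f&&\text{near }\Gamma .
\end{aligned}
\end{equation}
The products $u_fp_f$ and $|u_f|^2$ are also continuous in $f$ with values in $H^1(\Omega)$. For integers $m\ge0$ define
\[
\Psi_m=\int_I\alpha(f)^mu_fp_f\df .
\]
By~\eqref{EqProduct} and Fubini's theorem, $\Psi_m\in\cA$ and
\begin{equation}\label{EqShift}
b[\Psi_m]=-2\chi\Psi_{m+1}.
\end{equation}
Let $h$ have mean zero, vanish outside $\{\tau<\chi<1-\tau\}$ and satisfy $|h|\le\tau$, for some $\tau>0$. Then~\eqref{EqDer} applies to both $h$ and $-h$, so $\int_\Gamma h\Phi\dmu=0$. Hence $\Phi=\Re\Psi_1$ is constant on $G$.

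\emph{Step 3: all the $\Psi_m$ vanish on $G$.} Since $\chi>0$ on $G$, Proposition~\ref{PropLevel}(a) and~\eqref{EqShift} give $\Re\Psi_2=0$ on $G$. By induction, $\Re\Psi_m=0$ on $G$ for all $m\ge2$. Thus, for every polynomial $Q$ with real coefficients,
\begin{equation}\label{EqPoly}
\Re\int_I\alpha^2Q(\alpha)u_fp_f\df=0\qquad\text{on }G.
\end{equation}
Here we use that the material absorbs. As $\Im\alpha<0$, the set $\alpha(I)$ lies in a closed rectangle $K$ contained in the open lower half-plane. Fix $m\ge0$ and $\gamma\in\{1,i\}$. By Runge's theorem there are polynomials $Q_j$ converging uniformly to $\gamma z^{m-2}$ on $K$ and to $\bar\gamma z^{m-2}$ on the mirror image of $K$. The polynomials $\frac12\big(Q_j(z)+\overline{Q_j(\bar z)}\big)$ have real coefficients and the same limit on $K$. So~\eqref{EqPoly} gives $\Re(\gamma\Psi_m)=0$ on $G$. Therefore
\begin{equation}\label{EqAllZero}
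\Psi_m=0\quad\text{on $G$ for all }m\ge0 .
\end{equation}

\emph{Step 4: under (H1), $u_f=0$ on $G$.} The set $\alpha(I)$ is a point or a Jordan arc, so it has empty interior and connected complement. By Mergelyan's theorem, the polynomials in $\alpha$ are dense in the space of continuous functions on $I$. The map $f\mapsto u_fp_f\in L^2(G,\mu)$ is continuous, so~\eqref{EqAllZero} implies $u_fp_f=0$ on $G$ for every $f\in I$.

Fix $f$, and apply Proposition~\ref{PropLevel}(b) to the constant sequence $v_m=p_f$ and the set $Z=\Gamma\cap\{p_f=0\}$. By~\eqref{EqGB} and~\eqref{EqLeb}, its hypotheses hold with $\gamma_m=A_f\bar u_f$. Hence $u_f=0$ wherever $p_f=0$ on $\Gamma$. It follows that $u_f=0$ on $G$.

\emph{Step 5: under (H2), $u_f=0$ on $G$.} Define
\[
\Theta_m=\int_I\alpha^m\big(2k^2u_fp_f+A_f|u_f|^2\big)\df\in\cA .
\]
By~\eqref{EqProduct} and~\eqref{EqGB}, near $\Gamma$ we have
\[
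g[\Psi_m]=\Theta_m-2\int_I\alpha^m\nabla u_f\cdot\nabla p_f\df .
\]
Let $R=2\max_I|\alpha|$. We apply Proposition~\ref{PropLevel}(b) to $v_m=R^{-m}\Psi_m$ and $Z=G$, with $\gamma_m=R^{-m}\Theta_m$. The bound on $b[v_m]$ follows from~\eqref{EqShift}. To check~\eqref{EqLebg}, note that the gradient term contributes $o(r^2)$ uniformly in $m$, by Lemma~\ref{LemPlane} applied to $(u_f)$ and $(p_f)$. The term $R^{-m}\Theta_m$ satisfies~\eqref{EqLeb} for each $m$, and it does so uniformly in $m$ because $\|R^{-m}\Theta_m\|_{L^\infty}\lesssim2^{-m}$.

We conclude that $\Theta_0=\Theta_1=0$ on $G$. Proposition~\ref{PropLevel}(a) now gives, on $G$,
\[
0=b[\Theta_0]=-2\chi\int_I\big(2k^2\alpha u_fp_f+A_f\Re\alpha\,|u_f|^2\big)\df=-2\chi\Theta_1+2i\chi\int_IA_f\Im\alpha\,|u_f|^2\df .
\]
Since $A_f\Im\alpha<0$ and $u_f$ is continuous in $f$, we obtain $u_f=0$ on $G$ for every $f\in I$.

\emph{Step 6: rounding.} As $\mu$ has no atoms, $G$ has a subset of measure $\int_G\chi\dmu$. So there exists $\chi^{opt}\in U_{ad}(\beta)$ equal to $\chi$ outside $G$. For any such function, $\chi^{opt}u_f=\chi u_f$ on $\Gamma$. Hence $u_f$ is also a weak solution for $\chi^{opt}$, and $\hat J(\chi^{opt})\le\int_I\cE(u_f)\df=\hat J(\chi)$.
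\end{proof}

\section{Non-existence of optimal shapes at low frequencies}\label{SecNo}

In this section $\Gamma=\del\Omega$ and $\Gamma_{Dir}=\emptyset$, so $V=H^1(\Omega)$. Let $\omega^x$ be the harmonic measure of $\Omega$ with pole $x$, and let $\omega=\int_\Omega\omega^x\dx$. We denote by $\frac{{\rm d}\omega}{{\rm d}\mu}$ the density of the absolutely continuous part of $\omega$ with respect to $\mu$.

\begin{theorem}\label{ThNo}
Let $(\Omega,\mu)$ be Sobolev admissible, with $\Gamma=\del\Omega$. Let $A>0$, $B=0$, $C\ge0$, and $\alpha=\alpha_0k$ with $\Re\alpha_0>0$ and $\Im\alpha_0<0$. Let $F\le0$ and $\eta\ge0$ be bounded and not both zero. Put
\[
\beta_0=\mu\Big(\Big\{C+\eta+\frac{{\rm d}\omega}{{\rm d}\mu}>0\Big\}\Big).
\]
For every $\beta\in\,]0,\beta_0[$ there is $f_*>0$ such that the problem of Definition~\ref{DefPOP} has no solution for any frequency or frequency range $I\subset\,]0,f_*]$.

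In particular, this applies to every $\beta\in\,]0,1[$ if $C>0$, or if $\eta>0$ $\mu$-a.e., or if $\Omega$ is a Lipschitz domain and $\mu$ is its normalized surface measure.
\end{theorem}

\begin{proof}
The last case follows from Dahlberg's theorem~\cite{Dahlberg}: on a Lipschitz domain, harmonic measure and surface measure are mutually absolutely continuous.

Multiplying the source by a constant, we regard $\ell=-F\dx+\eta\mu$ as a probability measure. We also use the probability measure $\Pi$ and the function $\varrho$ defined by
\[
\Pi=\frac{A\one_\Omega\dx+C\mu}{A|\Omega|+C},\qquad\varrho=\eta+\frac{A\frac{{\rm d}\omega}{{\rm d}\mu}+C}{A|\Omega|+C}.
\]
Since $\beta<\beta_0=\mu(\{\varrho>0\})$,
\begin{equation}\label{EqGap}
\inf\Big\{\int_{\Gamma\setminus E}\varrho\dmu\ \Big|\ E\subset\Gamma,\ \mu(E)=\beta\Big\}>0 .
\end{equation}
Take $f_*$ so small that $k^2$ stays below the first positive Neumann eigenvalue. Then $\cN_\chi=\{0\}$ for all $\chi$. Suppose that $\chi=\one_E$ solves the problem. The constants below do not depend on $E$, $I$ or $f_*$.

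\emph{Step 1: expansion of $\Phi$.} Take $u_f$, $p_f$ and $\Phi$ from Lemma~\ref{LemDer}. They belong to $\cA$ by Lemma~\ref{LemBound}. The functions $U=\alpha\beta u_f$ and $P=|\alpha|^2\beta^2p_f/(A|\Omega|+C)$ satisfy
\[
a_{f,\chi}(U,\phi)=\alpha\beta\int\phi\,{\rm d}\ell,\qquad a_{f,\chi}(P,\phi)=\alpha\beta\int\bar U\phi\,{\rm d}\Pi .
\]
For $z=U-1$ we have $|a_{f,\chi}(z,\phi)|\lesssim k\|\phi\|_{H^1}$ and $|a_{f,\chi}(z,1)|\lesssim k^2$. The choices $\phi=\bar z$ and $\phi=1$ give
\[
\|\nabla z\|_{L^2}^2\lesssim k^2\|z\|_{H^1}^2+k\|z\|_{H^1},\qquad\Big|\int_E z\dmu\Big|\lesssim k+k\|z\|_{H^1}.
\]
By the Poincar\'e and trace inequalities, $\|z\|_{H^1}\lesssim\|\nabla z\|_{L^2}+|\int_Ez\dmu|$, with a constant that depends on $E$ only through $\beta$. So $\|U-1\|_{H^1}\lesssim k$ for small $k$. The same argument then applies to $z=P-1$. By~\eqref{EqProduct},
\begin{align*}
\nu[UP]&=\alpha\beta\big(P\ell+|U|^2\Pi\big)-2\alpha UP\one_E\mu+2\big(k^2UP-\nabla U\cdot\nabla P\big)\dx\\
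&=\alpha\beta\Big(\ell+\Pi-\frac2\beta\one_E\mu\Big)+O(k^2)
\end{align*}
in total variation. Now $\alpha u_fp_f$ is a positive multiple of $UP$, and $\Re\alpha=k\Re\alpha_0$. Taking real parts and integrating over $I$, we find a number $\Phi_0>0$ such that
\begin{equation}\label{EqNuPhi}
\nu[\Phi/\Phi_0]=\ell+\Pi-\frac2\beta\one_E\mu+e,\qquad\|e\|\lesssim f_* .
\end{equation}

By Theorem~\ref{ThMain}(i), $\one_E$ also minimizes $\hat J$ on $U^*_{ad}(\beta)$. By~\eqref{EqDer}, it maximizes $\chi'\mapsto\int_\Gamma\chi'\Phi\dmu$ on that set. So there is $\lambda\in\R$ such that $v=\Phi/\Phi_0-\lambda$ satisfies $v\ge0$ on $E$ and $v\le0$ on $\Gamma\setminus E$.

\emph{Step 2: the negative part of $v$.} We argue as in the proof of Kato's inequality. Let $\xi\in H^1(\Omega)$ with $0\le\xi\le1$, and let $h_t=\min\{v^-/t,1\}$. We have $\nabla v\cdot\nabla h_t\le0$, and $h_t=0$ on $E$. Testing with $\xi h_t$ and using~\eqref{EqNuPhi} gives $\int_\Omega h_t\nabla v\cdot\nabla\xi\dx\ge-\|e\|$. Letting $t\to0^+$, we obtain
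\begin{equation}\label{EqKato}
\int_\Omega\nabla v^-\cdot\nabla\xi\dx\le\|e\| .
\end{equation}

\emph{Step 3: the positive part of $v$.} For real $w\in H^1(\Omega)$, let $Hw$ be the harmonic function with $Hw-w\in H^1_0(\Omega)$. The operator $H$ preserves order and traces, and it has two further properties:
\begin{equation}\label{EqH}
\int_\Omega\nabla H(w^+)\cdot\nabla H(w^-)\dx\le0,\qquad\int_\Omega H(w^+)\dx\ge\int_\Gamma w^+\frac{{\rm d}\omega}{{\rm d}\mu}\dmu .
\end{equation}
For the first, $|Hw|-|w|\in H^1_0(\Omega)$, so Dirichlet's principle gives $\|\nabla H(|w|)\|_{L^2}\le\|\nabla Hw\|_{L^2}$. For the second, if $w\in C_c^\infty(\R^n)$ then $Hw$ is the Perron solution~\cite[Chapter~9]{HKM}, so $\int_\Omega Hw\dx=\int w\,{\rm d}\omega$. The general case follows by approximating $w^+$ by nonnegative smooth functions and using Fatou's lemma.

Let $\zeta\in C_c^\infty(\R^n)$ with $0\le\zeta\le1$. Put $w=\zeta-v^+/t$ and $\phi=H(w^+)$, so that $0\le\phi\le1$. By~\eqref{EqH}, $\int_\Omega\nabla w\cdot\nabla\phi\dx=\int_\Omega\nabla Hw\cdot\nabla\phi\dx\ge\|\nabla\phi\|_{L^2}^2$. Hence
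\[
\frac1t\int_\Omega\nabla v^+\cdot\nabla\phi\dx\le\int_\Omega\nabla\zeta\cdot\nabla\phi\dx-\|\nabla\phi\|_{L^2}^2\le\frac14\|\nabla\zeta\|_{L^2}^2 .
\]
Together with~\eqref{EqKato} for $\xi=1-\phi$, this gives $\int\phi\,{\rm d}\nu[v]\le\frac t4\|\nabla\zeta\|_{L^2}^2+\|e\|$.

On the other hand, $\phi=\zeta$ on $\Gamma\setminus E$ and $0\le\phi\le\zeta$ on $E$. So~\eqref{EqNuPhi} and~\eqref{EqH} give
\[
\int\phi\,{\rm d}\nu[v]\ge\int_{\Gamma\setminus E}\zeta\varrho\dmu-\frac2\beta\int_E\zeta\dmu-\|e\| .
\]
Let $t\to0$, and then let $\zeta\to\one_{\Gamma\setminus E}$ $\mu$-a.e. We obtain $\int_{\Gamma\setminus E}\varrho\dmu\le2\|e\|\lesssim f_*$. For small $f_*$ this contradicts~\eqref{EqGap}.
\end{proof}

\begin{remark}
Take the $L^2$ energy, $\eta=0$, $\alpha=\alpha_0k$, and a nonzero bounded source $F\le0$ with compact support inside the initial triangle of the von Koch construction. On the snowflake, Theorem~\ref{ThMain} gives an optimal characteristic function for every $\beta$ and every $I$. On each prefractal polygon, for every $\beta$, Theorem~\ref{ThNo} shows that there is none at sufficiently low frequencies.
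\end{remark}

\begin{remark}
For $n=3$, thickness cannot be replaced in Theorem~\ref{ThMain} by $d$-upper regularity with $d>n-1$. Wolff~\cite{Wolff} (see also~\cite{LVV}) constructed a bounded NTA domain of $\R^3$ whose harmonic measure vanishes on all sets of Hausdorff dimension less than some $d_0>2$. Fix $2<d<d_0$. The sets $K_i=\{x\in\del\Omega\mid\omega(B_r(x))\le ir^d\text{ for all }r>0\}$ cover $\omega$-almost all of $\del\Omega$. After normalization, $\mu=\sum_i2^{-i}\omega|_{K_i}$ is $d$-upper regular and equivalent to $\omega$. So $(\Omega,\mu)$ is Sobolev admissible with $d>2$, and $\beta_0=1$ even when $C=0$ and $\eta=0$.
\end{remark}

\end{document}
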